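# The Price of Label Skew in Client-Level Private Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a standard model of non-i.i.d. federated learning (FL), clients share the feature distribution of each class and differ in their label proportions. We determine what this costs under client-level $(\epsilon,\delta)$-differential privacy. With $K$ clients, $n$ records per client, $C$ classes and $d$ parameters, the minimax excess loss for convex Lipschitz learning is, up to logarithms, $1/\sqrt{Kn}+(\sqrt{d/n}+\min\{C,\sqrt d\})/(K\epsilon)$. Arbitrary label skew therefore adds at most $C/(K\epsilon)$ to the i.i.d. rate, where earlier guarantees add $\sqrt d/(K\epsilon)$. Under concentrated differential privacy, the larger cost is unavoidable even with two classes. For well-conditioned losses, we also obtain the optimal dependence on the distance between label distributions. The upper bounds come from a new aggregator that clips and perturbs gradients along an ellipsoid which is fitted to them and never published.**

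***Index Terms*—Federated Learning, Differential Privacy, Label Skew, Minimax Rates, Geodesic Convexity**

## I. Introduction

Every participant in federated learning (FL) receives models computed from the other participants' data. Client-level differential privacy (DP) limits what these models reveal about any one client's entire dataset. It is usually obtained by clipping updates and adding isotropic Gaussian noise [2].

Xiong, Cai, Takabi and Li [1] study privacy in FL under *label skew*: clients have common class-conditional distributions but different label distributions. They bound an inference attack through the $\ell_1$ distance between label distributions, and they defend against it with Gaussian noise at the clients and at the server. Their noise makes no use of the label-skew structure. This suggests a question: *how much accuracy must be lost to protect a whole client, when clients differ only in their label proportions?*

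With i.i.d. clients, local gradients agree to within about $1/\sqrt n$, and privacy costs $\sqrt{d/n}/(K\epsilon)$ [3], [4]. If the label distributions are $\Delta$ apart, the gradients can be too. Aggregators calibrated to this spread [3], [5] pay a further $\Delta\sqrt d/(K\epsilon)$, which more local data does not reduce. We show that the governing quantity is instead

$$R_\Delta=\frac1{\sqrt{Kn}}+\frac{\sqrt{d/n}+\Delta\min\{C,\sqrt d\}}{K\epsilon}.\tag{1}$$

Our contributions are the following.

- We prove that every private algorithm has excess loss at least of order $R_\Delta$ for convex losses and $R_\Delta^2$ for strongly convex losses. Under zero-concentrated DP (zCDP), the term $\Delta\sqrt d/(K\epsilon)$ is necessary already for $C=2$.
- We design an aggregator that is private on all bounded inputs. For vectors of norm at most $r$ lying within $\rho$ of an unknown $C$-dimensional subspace, its error is $(Cr+\rho\sqrt d)/(K\epsilon)$ up to logarithms. It needs no labels, spectral gap or public data.
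- We use it to attain the optimal rate for all convex Lipschitz losses under unrestricted label skew. For well-conditioned losses, we attain the optimal rate for every $\Delta$.

Section II reviews earlier work, and Section III gives the model. Section IV proves the lower bounds, and Section V presents the defense. Section VI compares the rates and states the limitations, and Section VII concludes.

## II. Related Works

Optimal client-level rates for i.i.d. data were developed by Levy *et al.* [3] and Asi and Liu [4], and extended to heavy tails by Lowy [6]. FriendlyCore [5] scales isotropic noise to the diameter of the inputs. Heterogeneous clients have been studied in scalar mean estimation [7], in drift-corrected FL [8], and in Byzantine-resilient FL [9]. To our knowledge, the minimax rate under label skew has not been determined.

Several methods exploit low-dimensional structure. Private subspace estimation [10], [11] relies on exact low rank or a spectral gap. The dimension-free bounds of [12] concern a fixed gradient subspace, whereas our subspace moves with the model. Shaping noise by an unpublished covariance is an idea of Brown *et al.* [13], made efficient in [14], [15]. Those guarantees concern well-concentrated data and at least $d$ samples. The anisotropic estimator of [16] retains a factor $d^{1/4}$ when the covariance is unknown.

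Our proofs borrow several tools. The ellipsoid is a regularized scatter estimator of the geodesically convex kind studied in [17], [18]. Its stability follows the argument of [19]; see [20] for sensitivity on manifolds. The new steps show that this ellipsoid excludes few points and that clipping to it has logarithmic sensitivity on every dataset. For optimization, we use multilevel bias reduction [21], applied to DP in [22], and localization [23]. The lower bounds adapt fingerprinting [24], [25], replication [26] and packing [27].

## III. System Model & Problem Formulation

Each of $K$ clients holds $n$ records $(x,y)$, all independent. At client $k$, the label has distribution $p^k$ on $\{1,\dots,C\}$, where $C\ge2$. Given $y=i$, the feature has distribution $P_i$. All these distributions are unknown. We assume

$$\sum_{i=1}^C|p^j_i-p^k_i|\le\Delta\quad\text{for all }j,k,$$

where $\Delta\in[0,2]$. The value $\Delta=2$ imposes no restriction.

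Models lie in a closed convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$, with Euclidean projection $\Pi$. The class, client and global losses are

$$L_i(w)=\mathbb E_{x\sim P_i}\ell(w;x,i),\qquad L^k=\sum_ip^k_iL_i,\qquad L=\frac1K\sum_kL^k.$$

The excess loss of $w$ is $L(w)-L(w^*)$, where $w^*$ minimizes $L$ over $\mathcal W$. The first assumption below is always in force, and the second is used only where stated.

1) **Convexity and Bounded Gradient.** For every possible record, $\ell$ is convex on $\mathcal W$ and has a measurable subgradient $\nabla\ell$ of norm at most $G$. We write $\nabla L_i$, $\nabla L^k$ and $\nabla L$ for its expectations.

2) **Smoothness and Strong Convexity.** The loss $\ell$ is differentiable, $\tau I\preceq\nabla^2L\preceq\mu I$ on $\mathcal W$, and $\nabla L(w^*)=0$. We write $\kappa=\mu/\tau$.

The server is trusted. Two inputs are neighbors if they differ only in one client's dataset. Let $P,Q$ be the laws of all the server's broadcasts and its output on two neighbors. The algorithm is $(\epsilon,\delta)$-DP if $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$ and all neighbors, whether or not the data follow the model.

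Throughout, $\epsilon\le1$, $\delta\le1/e$ and $Kn\ge3$. We write $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. The notation $\tilde O$ hides powers of $\log(Kn)$ and $\log(1/\delta)$.

We use the moments accountant [28] at the order $\lambda=2\log(1/\delta)/\epsilon\ge2$. The *cost* of a mechanism is the supremum of $\log\int Q^{\lambda+1}P^{-\lambda}$ over neighbors. Cost bounds add under adaptive composition and are preserved by post-processing. If the cost is at most $1$, then

$$Q(E)\le e^\epsilon P(E)+\delta\qquad\text{and}\qquad Q(E)\le\sqrt{e\,P(E)}.\tag{2}$$

The first bound follows from Markov's inequality, since $e^{1-\lambda\epsilon}\le\delta$. The second follows from Cauchy–Schwarz, since Jensen's inequality gives $\int Q^2/P\le e$.

## IV. Privacy Leakage under Label Skew

### A. Tracing Attack

An accurate estimate correlates with its inputs, and an attacker can test for this correlation. We prove the form of this known argument [24], [25] that we need.

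*Theorem 1:* Let $\theta$ be uniform on $[-a,a]^d$, where $0<a\le1$. Given $\theta$, each of $M$ users holds $n$ independent vectors in $\{\pm1\}^d$ with independent coordinates and mean $\theta$. If $a\le\sqrt{d/n}/(24M\epsilon)$ and $\delta\le1/(48Mn)$, then every user-level $(\epsilon,\delta)$-DP estimator satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge a^2d/6$.

*Proof:* We may assume $\hat\theta\in[-a,a]^d$. Write $x_{kjl}$ for coordinate $l$ of record $j$ of user $k$, and put

$$Y_k=\sum_{l=1}^d\frac{a^2-\theta_l^2}{1-\theta_l^2}\,\hat\theta_l\sum_{j=1}^n(x_{kjl}-\theta_l).$$

The score of $\theta_l$ is $\sum_{k,j}(x_{kjl}-\theta_l)/(1-\theta_l^2)$. Integration by parts therefore gives

$$\sum_k\mathbb EY_k=2\mathbb E\langle\theta,\hat\theta\rangle\ge a^2d/3-\mathbb E\|\hat\theta-\theta\|^2.$$

Define $Y_k'$ by the same formula, but compute $\hat\theta$ with user $k$'s data replaced by a conditionally independent copy. The fraction in $Y_k$ lies in $[0,a^2]$. Hence $\mathbb EY_k'=0$, $\mathbb E(Y_k')^2\le a^6nd$, and $|Y_k|,|Y_k'|\le2a^3nd$. Applying DP to the positive and negative parts yields

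$$\mathbb EY_k\le\sinh(\epsilon)\,\mathbb E|Y_k'|+4\delta a^3nd\le2\epsilon a^3\sqrt{nd}+4\delta a^3nd\le\frac{a^2d}{6M}.$$

Summing over $k$ proves the claim. ■

### B. Lower Bound for Every Defense

*Theorem 2:* Let $\delta\le1/(150Kn)$ and $K\epsilon\ge\min\{C,\sqrt d\}$. Every $(\epsilon,\delta)$-DP algorithm has expected excess loss $\Omega(\min\{1,R_\Delta\})$ on some instance with $G=D=2$. It has expected excess loss $\Omega(\min\{1,R_\Delta\}^2)$ on some instance that also satisfies Assumption 2 with $\tau=\mu=1$.

*Proof:* Let $\mathcal W$ be the unit ball, let the features lie in it, and let $m$ be their global mean. Call a family of distributions *$a$-hard* if $\|m\|\le a\le1$ throughout the family and every private estimator of $m$ has worst-case mean squared error $\Omega(a^2)$.

For $s\in[a,1]$, the loss $\frac s2\|w\|^2-\langle w,x\rangle$ has excess loss $\|sw-m\|^2/(2s)$. On an $a$-hard family, the choices $s=a$ and $s=1$ give lower bounds $\Omega(a)$ and $\Omega(a^2)$. It remains to give a hard family for each term of Eq. (1).

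The first two terms are the known i.i.d. terms and need only one class. For $a=1/(4\sqrt{Kn})$, take features $\pm e_1$ with mean $\pm ae_1$. The two data distributions have KL divergence at most $3/16$, so this family is $a$-hard. For $a=\min\{1,\sqrt{d/n}/(24K\epsilon)\}$, use Theorem 1 with $M=K$ and divide the features by $\sqrt d$.

For the last term, assume $\Delta>0$ and put

$$N=\lfloor1/\epsilon\rfloor,\qquad M=\min\{C-1,\lfloor\sqrt d/24\rfloor\}.$$

Then $NM\le K$. Suppose first that $M\ge24$. Class $j\le M$ is a point mass at $x_j/\sqrt d$, where $x_j\in\{\pm1\}^d$. It has probability $\Delta/2$ at each of $N$ clients, and these $M$ groups of clients are disjoint. All remaining probability goes to class $C$, a point mass at $0$. The skew is at most $\Delta$, and

$$m=a\bar x/\sqrt d,\qquad \bar x=\frac1M\sum_jx_j,\qquad a=\frac{\Delta NM}{2K}.$$

By group privacy, the algorithm is $(1,eN\delta)$-DP as a function of $x_1,\dots,x_M$, and $eN\delta\le1/(48M)$. Draw the $x_j$ as in Theorem 1, with a prior on $[-1,1]^d$ and one record per user. Any private estimator of $\bar x$ then has rms error at least

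$$\sqrt{d/6}-\sqrt{d/M}\ge\sqrt{d/24}.$$

The family is thus $a$-hard, and $a=\Omega(\Delta\min\{C,\sqrt d\}/(K\epsilon))$.

If $M<24$, then $\min\{C,\sqrt d\}<576$. Use a single rare class, located at $e_1$ or $-e_1$. A $(1,eN\delta)$-DP test of its sign errs with probability at least $(1-eN\delta)/(1+e)$ in one of the two cases. This family is $\Delta N/(2K)$-hard, which suffices. ■

By rescaling, the two bounds carry the factors $GD$ and $G^2/\tau$. The term $C/(K\epsilon)$ has a simple meaning: each class can be held by $1/\epsilon$ clients, and so few clients cannot teach it privately.

### C. Lower Bound for Concentrated Privacy

An algorithm is $\frac12\epsilon^2$-zCDP if its Rényi divergence of every order $\alpha>1$ on neighbors is at most $\alpha\epsilon^2/2$. This is the type of guarantee given by clipping and Gaussian noise of fixed variance.

*Theorem 3:* Let $C=2$ and $d\ge4$. Every client-level $\frac12\epsilon^2$-zCDP algorithm obeys both lower bounds of Theorem 2 with $R_\Delta$ replaced by $\Delta\min\{1,\sqrt d/(K\epsilon)\}$.

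*Proof:* Choose $2^d$ points of the unit ball with pairwise distances at least $1/2$. Place class 1 at one of them, $u$, and class 2 at $0$. Class 1 has probability $\Delta/2$ at $N=\min\{K,\lfloor\sqrt d/(2\epsilon)\rfloor\}$ clients and is absent elsewhere.

By group privacy for zCDP [27], the output has KL divergence at most $N^2\epsilon^2/2\le d/8$ from the output for $u=0$. Fano's inequality shows that a uniformly chosen $u$ is misidentified with probability at least $1/2$. Since $m=\Delta Nu/(2K)$, the family is $\Delta N/(2K)$-hard for zCDP estimators. ■

Theorem 3 shows that no zCDP method can attain Eq. (1) when $C\ll\sqrt d$ and the skew term dominates. We therefore let the covariance of the noise depend on the data.

## V. Ellipsoidal Differentially Private Federated Learning (EDP-FL)

### A. The Aggregator

At any model $w$, the clients' expected gradients lie in the span of the $C$ class gradients. Large noise should be needed only along this span. However, the span is private, and some of its directions may be supported by very few clients.

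Algorithm 1 fits an ellipsoid that stretches in a direction only when enough clients require it. It uses the convex, nondecreasing, $1$-Lipschitz function $\phi$ defined by $\phi(t)=0$ for $t\le0$ and $\phi'(t)=\min\{1,t\}$ for $t\ge0$.

> **Algorithm 1:** $\operatorname{Agg}_\gamma(Z)$
>
> **Input:** $Z=(z_1,\dots,z_K)$ with $\|z_k\|\le G$; public parameters $\rho>0$ and $0<\gamma\le1/(8\lambda)$.
>
> 1. Set $u_k=z_k/(2\rho)$, $\Lambda=\log(e+KG^2/\rho^2)$ and $\sigma=5\Lambda/\gamma$.
> 2. Let $A$ minimize, over positive definite $X$,
> $$\Phi(X)=\tfrac12\|\log X\|_F^2+\gamma\sum_k\phi(\log u_k^\top X^{-1}u_k).$$
> 3. Set $q_k=u_k^\top A^{-1}u_k$, $c_k=\min\{1,e/\sqrt{q_k}\}$ and $s=\sum_kc_ku_k$.
>
> **Output:** $\frac{2\rho}K(s+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2A)$.

Zero vectors contribute nothing and are omitted from all sums.

Any two positive definite matrices are the points $t=0,1$ of a geodesic $X_t=X^{1/2}e^{tH}X^{1/2}$ with $H$ symmetric. We use two facts about these curves.

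- **(F1)** The function $t\mapsto\frac12\|\log X_t\|_F^2-\frac12t^2\|H\|_F^2$ is convex. This is the semi-parallelogram law for positive definite matrices [29, Sec. 6.1].
- **(F2)** For $u\ne0$, the function $t\mapsto\log u^\top X_t^{-1}u$ is convex and $\|H\|_F$-Lipschitz. Indeed, it is the logarithm of a nonnegative combination of the functions $e^{-th}$, where $h$ ranges over the eigenvalues of $H$.

Thus $\Phi$ is strongly convex along geodesics. It is also coercive, so $A$ exists and is unique.

Define the unit vectors $v_k=A^{-1/2}u_k/\sqrt{q_k}$ and the weights $\omega_k=\phi'(\log q_k)\in[0,1]$. The weight is $0$ if $q_k\le1$ and is $1$ if $q_k\ge e$. Along a geodesic leaving $A$, the initial derivative of $\Phi$ is

$$\operatorname{tr}(H\log A)-\gamma\sum_k\omega_kv_k^\top Hv_k.$$

It vanishes for every $H$, so

$$\log A=\gamma\sum_k\omega_kv_kv_k^\top,\qquad A\log A=\gamma\sum_k\frac{\omega_k}{q_k}u_ku_k^\top.\tag{3}$$

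By the second identity, each eigenvalue $t$ of $A$ satisfies $t\log t\le KG^2/\rho^2$, and hence $\log t\le\Lambda$. The first identity then gives

$$\sum_{k:\,q_k\ge e}v_kv_k^\top\preceq\frac\Lambda\gamma I.\tag{4}$$

*Theorem 4:* With respect to replacing one input vector, $\operatorname{Agg}_\gamma$ has cost at most $16\lambda^2\gamma^2$.

*Proof:* Replace $u_j$ by $u_j'$, and mark all resulting quantities with a prime. Write $A'=A^{1/2}e^HA^{1/2}$. Note that $\gamma\le1/16$.

*The ellipsoid moves little.* By (F1), (F2) and optimality, both $\Phi(A')-\Phi(A)$ and $\Phi'(A)-\Phi'(A')$ are at least $\frac12\|H\|_F^2$. In their sum only the terms of client $j$ survive. By (F2), these total at most $2\gamma\|H\|_F$. Therefore

$$\|H\|_F\le2\gamma.\tag{5}$$

*The clipped sum moves little.* The two vectors of client $j$ contribute at most $e+e^{1+\gamma}\le6$ to $\|A^{-1/2}(s'-s)\|$.

For $k\ne j$, we have $q_k'/q_k=v_k^\top e^{-H}v_k\in[e^{-2\gamma},e^{2\gamma}]$. Consequently,

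$$|\log(q_k'/q_k)|\le e^{2\gamma}\|(e^{-H}-I)v_k\|\le e^{4\gamma}\|Hv_k\|.$$

Client $k$ contributes $\beta_kv_k$ to $A^{-1/2}(s'-s)$, where $\beta_k=(c_k'-c_k)\sqrt{q_k}$. Since $\log c_k$ is $\frac12$-Lipschitz in $\log q_k$ and $c_k\sqrt{q_k}\le e$,

$$|\beta_k|\le\tfrac12e^{1+\gamma}|\log(q_k'/q_k)|\le2\|Hv_k\|.$$

Moreover, $\beta_k\ne0$ requires $\max\{q_k,q_k'\}>e^2$, which implies $q_k\ge e$. Applying Eq. (4) twice, and then Eq. (5), gives

$$\Big\|\sum_{k\ne j}\beta_kv_k\Big\|^2\le\frac\Lambda\gamma\sum_{k\ne j}\beta_k^2\le\frac{4\Lambda}\gamma\sum_{k:\,q_k\ge e}\|Hv_k\|^2\le\frac{4\Lambda^2}{\gamma^2}\|H\|_F^2\le16\Lambda^2.$$

Thus $\|A^{-1/2}(s'-s)\|\le6+4\Lambda\le10\Lambda$.

*The outputs are close.* An affine change of variables turns the two output laws into $P=\mathcal N(0,I)$ and $Q=\mathcal N(\zeta,e^H)$, where $\|\zeta\|\le10\Lambda/\sigma=2\gamma$. After a rotation, $H=\operatorname{diag}(h_l)$. Put $x_l=\lambda(e^{h_l}-1)$, so that $|x_l|\le1/2$. Gaussian integration gives

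$$\log\int Q^{\lambda+1}P^{-\lambda}=\sum_l\left[-\frac{\lambda h_l+\log(1-x_l)}2+\frac{\lambda(\lambda+1)\zeta_l^2}{2(1-x_l)}\right].$$

Now use $-\log(1-x_l)\le x_l+x_l^2$, $e^{h_l}-1-h_l\le h_l^2$ and $x_l^2\le2\lambda^2h_l^2$. The sum is at most $2\lambda^2(\|H\|_F^2+\|\zeta\|^2)\le16\lambda^2\gamma^2$. ■

The matrix $A$ itself must stay secret, because Eq. (3) expresses it through individual gradients. Theorem 4 says that releasing one sample shaped by it is safe.

For accuracy, let $\bar z$ be the mean of the inputs and let $r(Z)=\max_k\|z_k\|$. Let $\operatorname{rk}_\rho(Z)\le K$ be the least dimension of a linear subspace within distance $\rho$ of every $z_k$.

*Theorem 5:* For every input, $\operatorname{rms}(\operatorname{Agg}_\gamma(Z)-\bar z)\le\mathcal E(Z)/\gamma$, where

$$\mathcal E(Z)=\frac{6\Lambda^2\operatorname{rk}_\rho(Z)\,r(Z)+10\Lambda\rho\sqrt d}{K}.$$

*Proof:* Write $M=\operatorname{rk}_\rho(Z)$ and $r=r(Z)$. Let $P_V$ project onto a subspace attaining $M$, and put $X_*=I+(G/\rho)^2P_V$. Then $u_k^\top X_*^{-1}u_k\le\frac14+\frac14$ for all $k$, and $\|\log X_*\|_F^2\le M\Lambda^2$.

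Hold the weights $\omega_k$ fixed and define

$$\Psi(X)=\tfrac12\|\log X\|_F^2+\gamma\sum_k\omega_k\log u_k^\top X^{-1}u_k.$$

This function is convex along geodesics. It is stationary at $A$ by Eq. (3), so $A$ minimizes it. Since $\omega_k>0$ implies $q_k>1$,

$$0\le\Psi(A)\le\Psi(X_*)\le\tfrac12M\Lambda^2-\gamma(\log2)\sum_k\omega_k.$$

It follows that $\gamma\sum_k\omega_k\le M\Lambda^2$.

Every clipped vector has $\omega_k=1$, so the bias is at most $M\Lambda^2r/(\gamma K)$. For the noise, the inequality $t\le1+t\log t$ and Eq. (3) give

$$\operatorname{tr}A\le d+\frac{M\Lambda^2r^2}{4\rho^2}.$$

The noise therefore has rms at most $(10\Lambda\rho\sqrt d+5\Lambda^2\sqrt M\,r)/(\gamma K)$. Adding the two bounds proves the theorem. ■

To apply Theorem 5, let $z_k(w)$ be client $k$'s average subgradient over a batch of $b$ records, and choose

$$\rho=5G\sqrt{\log(Kn)/b}.\tag{6}$$

If $w$ is independent of the batch, then $\mathbb E\|z_k(w)-\nabla L^k(w)\|\le G/\sqrt b$. McDiarmid's inequality gives

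$$\Pr[\|z_k(w)-\nabla L^k(w)\|>\rho]\le(Kn)^{-8}.\tag{7}$$

When no client exceeds $\rho$, the span of the class gradients shows that $\operatorname{rk}_\rho(Z)\le C$.

### B. Convex Losses with Arbitrary Skew

Dividing the privacy budget equally among $T$ rounds would multiply the clipping bias by $\sqrt T$. Algorithm 2 avoids this by making occasional accurate calls to the aggregator. Its parameters are

$$J=\lceil\log_4(Kn)\rceil,\quad T=4^J,\quad b=\lfloor n/J\rfloor,\quad\gamma=\frac1{8\lambda J},\quad\gamma_j=2^{j-J}\gamma,$$

with $\rho$ from Eq. (6), and

$$\mathcal E=\frac{12\Lambda^2CG+10\Lambda\rho\sqrt d}K,\qquad B=\frac{5\sqrt J\,\mathcal E}\gamma+\frac{2G}{\sqrt{Kb}}.$$

If $C>\sqrt d$, we instead take $\operatorname{Agg}_\gamma(Z)=\bar z+\mathcal N(0,(G/(\gamma K))^2I)$ and $\mathcal E=\mathcal E(Z)=G\sqrt d/K$. The last step of the proof of Theorem 4, with $H=0$, gives the same cost bound.

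> **Algorithm 2:** EDP-FL
>
> Start from any $w^{(0)}\in\mathcal W$. In phase $i=1,\dots,J$, each client takes $b$ unused records. Set $\nu_i=2^{i-1}B/D$ and $w_1=w^{(i-1)}$. For $t=1,\dots,T$:
>
> 1. Broadcast $w_t$ and collect $Z_t=(z_k(w_t))_k$.
> 2. Draw $j\in\{0,\dots,J\}$, where each $j\ge1$ has probability $4^{-j}$.
> 3. Set $g_t=\operatorname{Agg}_{\gamma_0}(Z_t)$. If $j\ge1$, add $4^j(\operatorname{Agg}_{\gamma_j}(Z_t)-\operatorname{Agg}_{\gamma_{j-1}}(Z_t))$. All calls use independent noise.
> 4. Set $w_{t+1}=\Pi\big((1-\frac1t)w_t+\frac1t(w^{(i-1)}-g_t/\nu_i)\big)$.
>
> The phase returns $w^{(i)}=w_{T+1}$. **Output:** $w^{(J)}$.

*Theorem 6:* If $n\ge J$, then EDP-FL is $(\epsilon,\delta)$-DP. For arbitrary label distributions,

$$\mathbb EL(w^{(J)})-L(w^*)\le5BD=\tilde O\left(GD\left[\frac1{\sqrt{Kn}}+\frac{\sqrt{d/n}+\min\{C,\sqrt d\}}{K\epsilon}\right]\right).$$

*Proof:* *Privacy.* The level $j$ is independent of the data, so we may reveal it. Its two extra calls cost at most $20\lambda^2\gamma_j^2<1$. Using $e^x-1\le2x$ on $[0,1]$, one round costs at most

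$$16\lambda^2\gamma_0^2+\log\Big(1+\sum_{j=1}^J4^{-j}\,40\lambda^2\gamma_j^2\Big)\le\frac{56J\lambda^2\gamma^2}T.$$

All $JT$ rounds together cost at most $56/64$, so Eq. (2) applies.

*Gradient error.* Fix a round and a client. Replacing the client's current batch by an independent copy makes $w_t$ independent of the original batch. By Eq. (7), the second bound in Eq. (2) and Jensen's inequality, the client's deviation in the actual run exceeds $\rho$ with probability at most $\sqrt e\,(Kn)^{-4}$.

A union bound gives $\Pr[\operatorname{rk}_\rho(Z_t)>C]\le(Kn)^{-2}$. Since the rank never exceeds $K$, its rms is at most $C+1\le2C$. Hence $\operatorname{rms}(\mathcal E(Z_t))\le\mathcal E$.

Condition on the data and the past. The expectation of $g_t$ telescopes to that of $\operatorname{Agg}_\gamma(Z_t)$, so its bias is at most $\mathcal E(Z_t)/\gamma$. Its conditional rms error is at most

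$$\frac{\mathcal E(Z_t)}{\gamma_0}+\Big(\sum_{j=1}^J4^j\,\frac{9\mathcal E(Z_t)^2}{\gamma_j^2}\Big)^{1/2}\le\frac{4\sqrt{JT}\,\mathcal E(Z_t)}\gamma.$$

*One phase.* Write $o=w^{(i-1)}$. Let $\hat L$ be the phase's empirical loss, and let $\hat w_i$ minimize $\hat L(w)+\frac{\nu_i}2\|w-o\|^2$ on $\mathcal W$. By first-order optimality, it also minimizes $\hat L(w)+\nu_i\langle\hat w_i-o,w\rangle$. Comparing with $o$ and with $w_t$ gives

$$\nu_i\|\hat w_i-o\|\le G,\qquad\langle\bar z_t+\nu_i(\hat w_i-o),\,w_t-\hat w_i\rangle\ge0.$$

Put $y_t=\nu_i(t-1)(w_t-\hat w_i)$ and $h_t=g_t+\nu_i(\hat w_i-o)$. The update implies $\|y_{t+1}\|\le\|y_t-h_t\|$. Also $\operatorname{rms}(h_t)\le S$, where $S=2G+4\sqrt{JT}\,\mathcal E/\gamma$. Therefore

$$\operatorname{rms}(y_{t+1})^2\le\operatorname{rms}(y_t)^2+\frac{2\mathcal E}\gamma\operatorname{rms}(y_t)+S^2.$$

Starting from $y_1=0$, induction gives $\operatorname{rms}(y_{t+1})\le t\mathcal E/\gamma+S\sqrt t$. Since $T\ge Kb$, we conclude that

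$$\operatorname{rms}(w^{(i)}-\hat w_i)\le B/\nu_i.\tag{8}$$

*Combining the phases.* Replacing one record moves $\hat w_i$ by at most $2G/(\nu_iKb)$. Exchanging each record with an independent copy, as in [19], gives

$$\mathbb E[L(\hat w_i)-\hat L(\hat w_i)]\le\frac{2G^2}{\nu_iKb}\le\frac{B^2}{2\nu_i}.$$

This step needs independence but not identical distributions. For any $u\in\mathcal W$ determined before the phase, it follows that

$$\mathbb E[L(\hat w_i)-L(u)]\le\frac{\nu_i}2\mathbb E\|u-w^{(i-1)}\|^2+\frac{B^2}{2\nu_i}.$$

For $i=1$, take $u=w^*$, which gives at most $BD$. For $i\ge2$, take $u=\hat w_{i-1}$. By Eq. (8), this gives at most $5B^2/(2\nu_i)$, and these terms sum to at most $5BD/2$. Finally,

$$\mathbb E[L(w^{(J)})-L(\hat w_J)]\le GB/\nu_J\le2GD/\sqrt{Kn}\le BD.$$

Adding the three bounds completes the proof. ■

Theorem 6 matches Theorem 2 at $\Delta=2$. It requires no smoothness.

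### C. Dependence on the Distribution Difference

Under Assumption 2, plain gradient descent with our aggregator adapts to $\Delta$ without knowing it. Put

$$T=\lceil\kappa\log(Kn)\rceil,\qquad b=\lfloor n/T\rfloor,\qquad\gamma=\frac1{8\lambda\sqrt T},$$

and take $\rho$ from Eq. (6). Start from any $w_0\in\mathcal W$, use fresh batches in each round, and set $w_{t+1}=\Pi(w_t-\operatorname{Agg}_\gamma(Z_t)/\mu)$.

*Theorem 7:* Let $n\ge T$. This algorithm is $(\epsilon,\delta)$-DP. If Assumption 2 holds, $C\le\sqrt d$ and $K\ge12\kappa\Lambda^2C/\gamma$, then

$$\mathbb EL(w_T)-L(w^*)=\tilde O(\kappa^3G^2R_\Delta^2/\tau).$$

*Proof:* The total cost is at most $16T\lambda^2\gamma^2\le1$, which proves privacy.

Condition on $w_t$. By Eq. (7), with probability at least $1-(Kn)^{-2}$ all deviations are at most $\rho$. On this event,

$$\operatorname{rk}_\rho(Z_t)\le C,\qquad r(Z_t)\le\mu\|w_t-w^*\|+G\Delta+\rho,$$

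where we used $\|\nabla L^k-\nabla L\|\le G\Delta$. Off this event, the product of the two quantities is at most $KG$, which adds at most $G/n\le\rho$ to its rms. The sampling error of $\bar z_t$ has rms at most $G/\sqrt{Kb}$.

Write $e_t=\operatorname{rms}(w_t-w^*)$. Theorem 5 and the conditions on $C$ and $K$ give

$$\operatorname{rms}\big(\operatorname{Agg}_\gamma(Z_t)-\nabla L(w_t)\big)\le\frac{\mu e_t}{2\kappa}+B',$$

where

$$B'=\frac G{\sqrt{Kb}}+\frac{\Lambda^2(6CG\Delta+22\rho\sqrt d)}{\gamma K}=\tilde O(\kappa GR_\Delta).$$

An exact gradient step multiplies the distance to $w^*$ by at most $1-1/\kappa$. Hence $e_{t+1}\le(1-\frac1{2\kappa})e_t+B'/\mu$. Since $e_0\le G/\tau$,

$$e_T\le\frac G{\tau\sqrt{Kn}}+\frac{2B'}\tau\le\frac{3B'}\tau.$$

By smoothness, the expected excess loss is at most $\mu e_T^2/2$. ■

For fixed $\kappa$, Theorem 7 needs only $\tilde O(C/\epsilon)$ clients and matches Theorem 2 for every $\Delta$.

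## VI. Comparison and Limitations

Table I lists the privacy term of the rate, multiplied by $K\epsilon$. Logarithms and truncation at trivial error are omitted.

**TABLE I. Privacy term of the rate**

| Setting | Privacy term |
|---|---|
| i.i.d. clients [3], [4] | $\sqrt{d/n}$ |
| Label skew, noise scaled to the gradient spread [3], [5] | $\sqrt{d/n}+\Delta\sqrt d$ |
| Label skew, any zCDP method (Theorem 3) | at least $\Delta\sqrt d$ |
| Label skew, $(\epsilon,\delta)$-DP (Theorems 2, 6 and 7, under their hypotheses) | $\sqrt{d/n}+\Delta\min\{C,\sqrt d\}$ |

For example, take $n=d$ and unrestricted skew. A fixed small excess loss is attainable with $\tilde O(C/\epsilon)$ clients, whereas zCDP requires $\Omega(\sqrt d/\epsilon)$. The server never uses the labels. The upper bounds therefore hold whenever the clients' distributions are mixtures of $C$ common distributions, even if the components are unobserved.

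These results are asymptotic, and we report no experiments. The server must see individual gradients, and EDP-FL uses $\tilde O(Kn)$ rounds. We analyze the exact minimizer $A$ and do not study numerical error. By Eq. (3), $A$ is the identity on the orthogonal complement of the inputs, so finding it involves matrices of order at most $K$. For general convex losses, we have not shown that the lower bound is attainable when $\Delta\ll1$.

## VII. Conclusion

We have determined, up to logarithms, the minimax rate of client-level private convex learning under arbitrary label skew. When $C\le\sqrt d$, the added cost is governed by the number of classes and not by the model dimension. For well-conditioned losses, the added parameter error is also proportional to the distance between label distributions. This improvement is impossible under zCDP, and it is achieved by shaping the noise with a stable, unpublished ellipsoid.
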